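# The Price of Living without Beth and Craig: The Size of Definitions and Interpolants in the Guarded and Two-Variable Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarded fragment GF and the two-variable fragment FO² lack Craig interpolation and projective Beth definability. Jung and Wolter showed that one can still decide whether an interpolant or an explicit definition exists, and asked how large these formulas are. We answer this question for relational signatures, with upper and lower bounds of matching exponential height. In the worst case, the smallest interpolants and definitions have fivefold exponential size in GF. They have fourfold exponential size in FO², and in GF with arity bounded by a constant $c\ge3$. In each case the required quantifier rank is exactly one exponential lower. For GF we also determine the size of DAG representations and compute them in optimal time.

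## I. Introduction

An *interpolant* for a valid implication $\varphi\to\psi$ is a formula over the shared symbols that follows from $\varphi$ and implies $\psi$. An *explicit definition* describes a relation, relative to a background sentence, using a prescribed set of symbols. In first-order logic, the theorems of Craig and Beth say when such formulas exist, and one can extract them from proofs.

Neither guarantee carries over to the guarded fragment GF or the two-variable fragment FO². Jung and Wolter [10] therefore studied existence as a decision problem. For GF they proved it 3ExpTime-complete, and 2ExpTime-complete if the arity is bounded by a constant $c\ge3$. For FO² they proved membership in coN2ExpTime. Their algorithms show that certain bisimilar models do not exist and then appeal to compactness. They yield neither a formula nor a bound on its size, and [10] leaves the size open.

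The applications in [10], separating labeled data and adding definitions to ontologies, need the formula itself. In this article we construct it and determine how large it has to be.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. A bound is *$k$-exponential* if it has the form $\exp_k(p(n))$ for a polynomial $p$. We call a measure of formulas *exactly $k$-exponential* for a logic if the following hold, for interpolants and likewise for explicit definitions:

- every input that has an interpolant has one whose measure is at most $k$-exponential in the input size;
- there are inputs of size polynomial in $n$ that have interpolants, all of measure at least $\exp_k(n)$.

**Theorem 1.** *Consider relational signatures without constants.*

*(i) For GF, size is exactly 5-exponential, and quantifier rank and DAG size are exactly 4-exponential. If an interpolant or explicit definition exists, a DAG for one can be computed in 4-exponential time. If the arity is bounded by a constant $c\ge3$, each of these bounds drops by one exponential.*

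*(ii) For FO², size is exactly 4-exponential and quantifier rank is exactly 3-exponential. If an interpolant or explicit definition exists, one can be computed in 4-exponential space.*

Thus, in GF, producing an interpolant is exactly one exponential harder than deciding whether there is one, even if subformulas may be shared. In both logics the required rank is exponential in the number of mosaics used in [10]. Hence no construction that spends one quantifier per eliminated mosaic can work. The lower bounds for interpolants hold with a fixed left-hand formula and a fixed shared signature. For FO² the inputs do not use equality.

For the upper bounds, we assign to each tuple a decreasing sequence of sets of types. There are few such sequences, and each is definable over the shared symbols. If they fail to separate the inputs, we build bisimilar models from the stretches on which they are constant.

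For the lower bounds, one input describes a binary tree with short cycles at its leaves. The other forbids a complete depth-first traversal of that tree. A bisimulation unfolds the cycles, so the traversal becomes a path whose length is exponential in the depth of the tree. An interpolant must follow this path, and a choice at each leaf makes its size double there.

## II. Related Work

Interpolant existence in logics without Craig interpolation is surveyed in [12]. The mosaic method for it was developed in [1], [10]. One can avoid the problem by enlarging the logic [3]. In particular, the guarded negation fragment has Craig interpolation, and DAGs for its interpolants are computable in 2-exponential time [2]. It is observed in [10] that staying within GF costs at least one further exponential. By Theorem 1 it costs two.

The closest results are by Jung, Kołodziejski, and Wolter. They compute DAGs for interpolants under $\mathcal{ALCH}$-ontologies in 2-exponential time [8]. For hybrid modal logics they prove tight size bounds, 3-exponential with the universal modality and 2-exponential without it [9]. These logics cannot follow edges backwards, which is essential for our lower bounds. The size of modal interpolants is studied in [4].

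We use several known ideas. Mosaics, and the use of a triangle to make different counter values bisimilar, come from [10]. Kings come from [7] and were adapted to mosaics in [10]. The counter on pairs is from [6], in the form used in [10]. Our final assembly of FO²-interpolants follows the translation of protocols into formulas [11]; similar case distinctions appear in [9]. An exponential lower bound for describing one element of a finite structure in basic modal logic is proved in [5].

## III. Preliminaries

Signatures are finite and relational. Equality and all binary Boolean connectives are available, and $\forall$ abbreviates $\neg\exists\neg$. In GF, quantifiers have the form $\exists\bar y(\alpha\wedge\chi)$, where $\alpha$ is an atom, possibly an equality, that contains $\bar y$ and all free variables of $\chi$. In FO², only the variables $x,y$ are used. Satisfiability is in 2ExpTime for GF [6] and in NExpTime for FO² [7].

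The *size* of a formula is its number of symbols. Its *DAG size* is its number of distinct subformulas. Its *rank* is the nesting depth of quantifiers, where a guarded block counts once. Rank is at most DAG size.

A tuple of distinct elements is *$\tau$-guarded* if it has length one or lists exactly the elements of a true $\tau$-atom. A *GF($\tau$)-bisimulation* between $\mathfrak A$ and $\mathfrak B$ is a set of partial $\tau$-isomorphisms with the following property. For each member $p$ and each $\tau$-guarded tuple $\bar c$ in $\mathfrak A$, some member is defined on $\bar c$ and agrees with $p$ on those entries of $\bar c$ where $p$ is defined; and likewise from $\mathfrak B$ to $\mathfrak A$. Tuples $\bar a,\bar b$ are *bisimilar* if $\bar a\mapsto\bar b$ belongs to such a set.

An *FO²($\tau$)-bisimulation* is a nonempty relation such that, whenever $a,b$ are related, each $a'$ is related to some $b'$ for which $aa'\mapsto bb'$ is a partial $\tau$-isomorphism, and conversely. Tuples of length at most two are *bisimilar* if $\bar a\mapsto\bar b$ is a partial $\tau$-isomorphism and some such relation relates their corresponding entries.

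## IV. Interpolants and Explicit Definitions

Let $\mathcal L$ be GF or FO², and let $\varphi_1(\bar x),\varphi_2(\bar x)$ be $\mathcal L$-formulas with shared signature $\tau$. A *separator* is an $\mathcal L(\tau)$-formula $\theta(\bar x)$ with $\varphi_1\models\theta$ and $\varphi_2\models\neg\theta$. The interpolants for $\varphi,\psi$ are the separators of $\varphi,\neg\psi$.

An *explicit $\mathcal L(\tau)$-definition* of $\chi(\bar x)$ under a sentence $\Phi$ is an $\mathcal L(\tau)$-formula equivalent to $\chi$ in all models of $\Phi$. After adding tautologies we may assume that all symbols of $\tau$ occur in $\Phi$. The explicit definitions are then the separators of $\Phi\wedge\chi$ and $\Phi'\wedge\neg\chi'$, where the prime renames all symbols outside $\tau$. So it suffices to prove the upper bounds for separators.

Call $\varphi_1,\varphi_2$ *jointly consistent* if they are satisfied by $\mathcal L(\tau)$-bisimilar tuples.

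**Lemma 1** ([10, Lemma 2]). *The formulas $\varphi_1,\varphi_2$ have a separator iff they are not jointly consistent.*

Both upper bounds use the following observation. The length of an interval of integers is its number of points.

**Lemma 2.** *If a sequence indexed by an interval of length $q\lambda$ changes its value at most $q-2$ times, then it is constant on a subinterval of length $\lambda$ that omits the last point.*

*Proof.* Cut the interval into $q$ equal parts. One of the first $q-1$ contains no change. ∎

## V. The Size of GF-Separators

We prove Theorem 1(i).

### A. Upper Bounds

Let $\varphi_1(\bar x),\varphi_2(\bar x)$ have total size $n$ and shared signature $\tau$. Let $w$, with $2\le w\le n$, bound their arities.

In this subsection a *tuple* has at most $w$ entries, all distinct, and may be empty. For $\bar a$ of length $l$ and an injection $\pi:\{1,\dots,l'\}\to\{1,\dots,l\}$, let $\bar a\pi=(a_{\pi(1)},\dots,a_{\pi(l')})$. A set of at most $n$ elements carries at most $W=(n+1)^w$ tuples.

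Take the subformulas of $\varphi_1,\varphi_2$, all atoms over their signatures, and $\exists y\,(y=y)$. Substitute variables among $x_1,\dots,x_l$ for their free variables in all ways. The *type* $\mathrm{tp}(\bar a)$ consists of the resulting formulas that hold under $x_i\mapsto a_i$. We consider only types of actual tuples. The type $t$ of $\bar a$ determines the type $t\pi$ of $\bar a\pi$, and whether $\bar a$ is $\tau$-guarded. The number $N$ of types is 2-exponential, and they can be listed in 3-exponential time by satisfiability tests. Both bounds drop by one exponential if $w$ is fixed.

A *demand* of $t$ is a formula $\exists\bar y(\alpha\wedge\chi)\in t$ in which all of $x_1,\dots,x_l$ are free. A type $t'$ *fulfils* it *via* $\pi$ if $t'\pi=t$ and $t'$ contains $\alpha$ and $\chi$ after each $x_i$ is replaced by $x_{\pi(i)}$ and $\bar y$ by suitable variables.

A *mosaic* $M$ of length $l$ assigns to every injection $\pi$ as above a set $M(\pi)$ of types of length $l'$. Its restriction $M\pi$ maps $\pi'$ to $M(\pi\circ\pi')$. A *label* is a pair $(t,M)$ of equal length. There are at most $Z=N2^{WN}$ labels.

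A *$k$-history* is a pointwise decreasing sequence $h=(M_0,\dots,M_k)$ of mosaics. It changes at most $WN$ times, and there are at most $(k+2)^{WN}$ $k$-histories of each length. Put
$$q=W^2N+2,\qquad K=q^{Z+3}.$$

For $k=0,\dots,K$, let $\mathcal P_k$ be the largest set of pairs $(t,h)$, with $t$ a type and $h=(M_0,\dots,M_k)$ a $k$-history of the same length, whose members satisfy:

- **(G1)** $t\in M_k(\mathrm{id})$, and all types in $M_0(\mathrm{id})$ contain the same $\tau$-atoms.
- **(G2)** $(t\pi,h\pi)\in\mathcal P_k$ for all $\pi$.
- **(G3)** For each demand of $t$ there are $(t',h')\in\mathcal P_k$ and $\pi$ such that $t'$ fulfils it via $\pi$ and $h'\pi=h$.
- **(G4)** If $j<k$ and $t'\in M_{j+1}(\mathrm{id})$, then $(t',(M_0,\dots,M_j))\in\mathcal P_j$.
- **(G5)** If $t$ is $\tau$-guarded and $j<k$, then $M_{j+1}(\pi)\subseteq M_j(\mathrm{id})\pi$ for all $\pi$.

We compute $\mathcal P_k$ by repeatedly deleting pairs that violate a condition.

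Next we assign a set $m_k(\bar a)$ of types to every tuple in every structure. These sets give mosaics $\pi\mapsto m_j(\bar a\pi)$, and $h_k(\bar a)$ is the sequence of these mosaics for $j\le k$. Let $m_0(\bar a)$ contain the types with the same $\tau$-atoms as $\bar a$. Put $t$ into $m_{k+1}(\bar a)$ iff

- $(t,h_k(\bar a))\in\mathcal P_k$, and
- $t\in m_k(\bar c)\pi$ whenever $\bar c$ is $\tau$-guarded and $\bar c\pi=\bar a$.

**Lemma 3.** *For all $k\le K$ and $\bar a$, we have $(\mathrm{tp}(\bar a),h_k(\bar a))\in\mathcal P_k$. Each condition $h_k(\bar a)=h$ is definable in GF($\tau$). A DAG containing all these definitions is computable in time $2^{Z^{O(1)}}$ from the list of types.*

*Proof.* By (G1), $m_{k+1}(\bar a)\subseteq m_k(\bar a)$. The first claim is clear for $k=0$. If it holds for $k$, then $\mathrm{tp}(\bar a)\in m_{k+1}(\bar a)$ for all $\bar a$. The set of all pairs $(\mathrm{tp}(\bar a),h_{k+1}(\bar a))$ therefore satisfies (G1). It satisfies (G2) and (G3) by taking actual subtuples and witnesses. It satisfies (G4) and (G5) by the two clauses defining $m_{j+1}$. So it is contained in $\mathcal P_{k+1}$.

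The first clause is a disjunction over $k$-histories. The second is a conjunction of guarded universal formulas, one for each possible guard and each $\pi$. The number of histories is $2^{Z^{O(1)}}$, and a pool of $n+w$ variables suffices. ∎

Each $\varphi_i$ is a Boolean combination of formulas with at most $w$ free variables. A *root for $\varphi_i$* consists of an equivalence relation on $\bar x$ and a pair from $\mathcal P_K$ for each tuple of equivalence classes. We require that the pairs agree under restriction and that their types make $\varphi_i$ true. The *profile* of a root is obtained by forgetting the types. By Lemma 3, each profile is described by a GF($\tau$)-formula, and each model of $\varphi_i$ gives a root for $\varphi_i$.

**Lemma 4.** *If a root for $\varphi_1$ and a root for $\varphi_2$ have the same profile, then $\varphi_1,\varphi_2$ are jointly consistent.*

*Proof.* Let $\mathcal D_j$ contain the labels $(t,M)$ such that, for some $k\le K$ and $(t,h)\in\mathcal P_k$, the mosaic $M$ occupies $q^j$ consecutive places of $h$. These sets decrease with $j$. Hence $\mathcal D_j=\mathcal D_{j+1}$ for some $1\le j\le Z+1$. Call this set $\mathcal D$. Every $(t,M)\in\mathcal D$ has the following properties.

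1. Its restrictions are in $\mathcal D$, we have $t\in M(\mathrm{id})$, and the types in $M(\mathrm{id})$ agree on $\tau$-atoms.
2. Each demand of $t$ is fulfilled via some $\pi$ by some $(t',M')\in\mathcal D$ with $M'\pi=M$.
3. $(t',M)\in\mathcal D$ for all $t'\in M(\mathrm{id})$.
4. If $t$ is $\tau$-guarded, then $M(\pi)\subseteq M(\mathrm{id})\pi$ for all $\pi$.

To see this, take $(t,h)$ in which $M$ occupies an interval of length $q^{j+1}$. Properties 1 and 4 follow from (G1), (G2), and (G5). For 2, the history given by (G3) is constant on a subinterval of length $q^j$, by Lemma 2. For 3, apply (G4) at the last place of the interval, which leaves $q^{j+1}-1\ge q^j$ places.

The common profile has at most $W$ histories. By Lemma 2 they are all constant on one interval of length $q^{Z+2}$. Their values there give every tuple of either root a label in $\mathcal D$, and corresponding tuples get the same mosaic.

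Build $\mathfrak A_i$ from the classes of the root for $\varphi_i$ in $\omega$ rounds. In each round, consider every labeled tuple $\bar b$, every $\delta\in\mathcal D$, and every $\pi$ such that $\delta\pi$ is the label of $\bar b$. Extend $\bar b$ by fresh elements to a tuple $\bar c$ with $\bar c\pi=\bar b$, and label each $\bar c\pi'$ by $\delta\pi'$. No conflict arises, since the old subtuples of $\bar c$ are subtuples of $\bar b$. An atom is true if some label says so.

Every labeled tuple has the type in its label, by induction on formulas. An existential formula in the label is a demand of a subtuple and has a witness by Property 2. Conversely, suppose $\exists\bar y(\alpha\wedge\chi)$ is true. The elements of the witnessing atom form a labeled tuple. By induction, the type in its label contains the instances of $\alpha$ and $\chi$, and so it contains the existential formula. Labels agree on common subtuples, which completes the step. Thus $\mathfrak A_i$ satisfies $\varphi_i$ at its root.

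Consider all maps $\bar a\mapsto\bar b$ from a labeled tuple of $\mathfrak A_1$ to one of $\mathfrak A_2$ with the same mosaic. They are partial $\tau$-isomorphisms by Property 1. Let $\bar c$ be $\tau$-guarded in $\mathfrak A_1$, with label $(t,M)$, and let $\bar a\pi=\bar c\pi'$ list the common entries. Then $\bar b\pi$ has a label $(t_0,M\pi')$ with $t_0\in M(\pi')$. By Property 4, $t_0=t'\pi'$ for some $t'\in M(\mathrm{id})$. By Property 3, $(t',M)\in\mathcal D$. So $\bar b\pi$ was extended, via $\pi'$, to a tuple with mosaic $M$. The back condition is symmetric. The same argument applies to the map between the two roots, which are therefore bisimilar. ∎

Let $\theta$ be the disjunction of the descriptions of all profiles of roots for $\varphi_1$. Then $\varphi_1\models\theta$. If a separator exists, Lemmas 1 and 4 give $\varphi_2\models\neg\theta$. There are $2^{Z^{O(1)}}$ roots, so a DAG for $\theta$ is computed in time $2^{Z^{O(1)}}$. Unfolding it costs one more exponential. Since $Z$ is 3-exponential, and 2-exponential for fixed $w$, the upper bounds follow.

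### B. Lower Bounds

#### 1) Bounded Arity

Let $m\ge2$ be a power of two. We will take $m=2^n$ here and $m=\exp_2(n)$ in the general case.

**Admissible words.** Let $\Gamma=\{0,1\}^3$. A letter $(s,b,c)$ holds a start marker, a bit, and a carry. Let $\Gamma_0$ contain the letters with $s=c=1$. A pair $((s,b,c),(s',b',c'))$ belongs to

- $\Gamma_H$ if either $s'=0$ and $c'=bc$, or $s'=c'=1$ and $bc=0$;
- $\Gamma_V$ if $s'=s$ and $b'=b\oplus c$.

A word $\gamma_0\gamma_1\cdots$ is *admissible* if $\gamma_0\in\Gamma_0$, all pairs $(\gamma_t,\gamma_{t+1})$ are in $\Gamma_H$, and all pairs $(\gamma_t,\gamma_{t+m})$ are in $\Gamma_V$.

No infinite word is admissible. Indeed, let $m'\le m$ be the first positive position with a start marker. The bits at positions $im,\dots,im+m'-1$ would encode a number that increases with $i$ and never overflows. On the other hand, writing $0,\dots,2^m-2$ with $m$ bits each, least significant bit first, gives an admissible word of length $m(2^m-1)>2^m$.

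**The formulas.** The signature $\tau$ has unary symbols $\mathit{Root}$ and $P_\gamma$ for $\gamma\in\Gamma$, and binary symbols $S,L,R,E_1,E_2,T$. Using a ternary symbol $G$, put
$$\begin{aligned}
\mathit{tri}(x)&=\exists yz\,(Gxyz\wedge Sxy\wedge Syz\wedge Szx),\\
\mathit{leaf}(x)&=\textstyle\bigwedge_{j=1,2}\exists yz\,(Gxyz\wedge E_jxy\wedge E_jxz\wedge Tyz).
\end{aligned}$$
Let $\Phi_1$ be the conjunction of the universal closures of the following, for $\gamma\in\Gamma$:
$$\begin{aligned}
Yx&\to \mathit{Root}\,x\wedge\mathit{tri}(x)\wedge\textstyle\bigvee_{\gamma'\in\Gamma_0}N_{\gamma'}x,\\
N_\gamma x&\to P_\gamma x\wedge\Big(\mathit{leaf}(x)\vee\textstyle\bigwedge_{Q\in\{L,R\}}\exists y\,\big(Qxy\wedge\bigvee_{(\gamma,\gamma')\in\Gamma_H}N_{\gamma'}y\big)\Big).
\end{aligned}$$

The sentence $\Psi$ is formed in the same way from two groups of formulas. The first describes a depth-first traversal that never finishes:
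$$\begin{aligned}
Lxy&\to(\mathit{In}\,x\to \mathit{In}\,y)\wedge(\mathit{Out}\,y\to \mathit{Mid}\,x), &&(1)\\
Rxy&\to(\mathit{Mid}\,x\to \mathit{In}\,y)\wedge(\mathit{Out}\,y\to \mathit{Out}\,x), &&(2)\\
\mathit{In}\,x&\to\textstyle\bigvee_{j=1,2}\forall y\,(E_jxy\to \mathit{Go}\,y), &&(3)\\
Txy\wedge \mathit{Go}\,x&\to \mathit{Back}\,y, &&(4)\\
E_jxy\wedge \mathit{Back}\,y&\to \mathit{Out}\,x\qquad(j=1,2), &&(5)\\
\mathit{Out}\,x&\to\neg \mathit{Root}\,x. &&(6)
\end{aligned}$$
The second compares letters at distance $m$:
$$\begin{aligned}
\mathit{In}\,x&\to \mathit{On}\,x, &&(7)\\
Qxy\wedge \mathit{On}\,x&\to \mathit{On}\,y\wedge \mathit{Next}\,xy\qquad(Q\in\{S,L,R\}), &&(8)\\
Qxy\wedge \mathit{On}\,x\wedge \mathit{Zero}\,x\wedge P_\gamma x&\to W_\gamma y\qquad(Q\in\{L,R\}), &&(9)\\
Qxy\wedge \mathit{On}\,x\wedge\neg \mathit{Zero}\,x\wedge W_\gamma x&\to W_\gamma y\qquad(Q\in\{L,R\}), &&(10)\\
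W_\gamma x\wedge \mathit{Zero}\,x&\to\neg P_{\gamma'}x\qquad((\gamma,\gamma')\notin\Gamma_V). &&(11)
\end{aligned}$$

A structure *counts* if it has a map $\mathrm{val}$ into $\mathbb Z_m$ that increases by one along $\mathit{Next}$ and is $0$ exactly on $\mathit{Zero}$. For $m=2^n$ this is expressed, using $n$ fresh unary symbols as bits, by a sentence $\mathit{Count}$ of polynomial size in both GF and FO². Put
$$\varphi_1(x)=\Phi_1\wedge Yx,\qquad \varphi_2(x)=\Psi\wedge\mathit{Count}\wedge \mathit{In}\,x.$$
These are GF-formulas of arity at most three with shared signature $\tau$.

A *simulation* from $\mathfrak A$ to $\mathfrak A'$ is a relation that preserves the unary symbols of $\tau$ and has the following property. If $a$ is related to $a'$, then each incoming or outgoing $\tau$-edge at $a$ is matched by such an edge at $a'$, and their other ends are related. Both kinds of bisimulation yield simulations.

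**Lemma 5.** *Suppose $\mathfrak A\models\varphi_1(a)$, and $\mathfrak A'$ counts and satisfies $\Psi\wedge \mathit{In}\,a'$. Then no simulation relates $a$ to $a'$.*

*Proof.* Suppose one does. Unfold the witnesses for $\Phi_1$ from $a$, stopping at elements that satisfy $\mathit{leaf}$. This gives a binary tree whose nodes carry an element of $\mathfrak A$ and a letter.

The tree is finite. Otherwise it has an infinite branch, with letters $\gamma_0\gamma_1\cdots$ that respect $\Gamma_0$ and $\Gamma_H$. Fix $t$. By (7) and (8), simulating one turn around the $S$-triangle at $a$ leads to a partner of $a$ that satisfies $\mathit{On}$ and whose value is larger by $3$. As $m$ is a power of two, $a$ has such partners of every value. Simulate the branch from one chosen so that position $t$ has value $0$. By (9)–(11), $(\gamma_t,\gamma_{t+m})\in\Gamma_V$. Since $t$ was arbitrary, the word is admissible, which is impossible.

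We show by induction on the tree that a node with a partner in $\mathit{In}$ also has a partner in $\mathit{Out}$. At a leaf, take $j$ from (3). Simulate the walk down an $E_j$-edge, along the $T$-edge, and back up an $E_j$-edge, and use (4) and (5). At an inner node, go to the left child, apply the induction hypothesis, and return. By (1) this gives a partner in $\mathit{Mid}$. Repeat with the right child and use (2).

So $a$ has a partner in $\mathit{Out}$. This partner satisfies $\mathit{Root}$, contradicting (6). ∎

By Lemmas 1 and 5, $\varphi_1,\varphi_2$ have a separator $\theta$. Moreover, $\mathit{Root}\,x\wedge\theta$ is an explicit definition of $Yx$ under
$$\Phi=\Phi_1\wedge\Psi\wedge\mathit{Count}\wedge\forall x\,(\mathit{Root}\,x\to Yx\vee \mathit{In}\,x).$$
We now build a finite model of $\Phi$ in which $Y$ is hard to define.

**The model.** Let $K=\exp_2(m)$, and fix an admissible word $\gamma_0\cdots\gamma_{2^m}$. The $\tau$-structure $\mathfrak G$ consists of:

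- the complete binary tree of depth $2^m$ with edges $L,R$, where nodes of depth $t$ satisfy $P_{\gamma_t}$ and the root satisfies $\mathit{Root}$;
- two more nodes that form an $S$-triangle with the root;
- $E_j$-successors $u_{kj},v_{kj}$ of the $k$th leaf $\ell_k$ from the left, for $1\le k\le K$ and $j=1,2$;
- $T$-edges from $u_{kj}$ to $v_{k'j}$ for $k'\le k$, and from $v_{kj}$ to $u_{k'j}$ for $k'<k$.

There are no loops, and two nodes are joined by at most one edge. The $T$-edges with $k'<k$ are included for Section VI.

The structure $\mathfrak U$ consists of *copies* of the nodes of $\mathfrak G$, on *levels* $0,\dots,K+1$. Each node has one copy on each level, with two exceptions:

- on level $k$, the leaf $\ell_k$ has two copies $b_{k1},b_{k2}$;
- on level $k+1$, each of $u_{kj},v_{kj}$ has an additional *starred* copy.

A copy of $\ell_k$, $u_{kj}$, or $v_{kj}$ is *early* if its level is at most $k$. It is *late* if it is neither early nor starred. Copies inherit unary symbols, except that $\mathit{Root}$ is false on level $K+1$. An edge of $\mathfrak G$ yields an edge from a copy $z$ of its source to a copy $z'$ of its target in exactly the following cases.

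- For $S,L,R$: the levels are equal, or $z'$ is some $b_{kj}$ and $z$ has smaller level.
- For $E_j$ at $\ell_k$: both are late and on the same level; or $z$ is early and $z'$ is starred; or both are early and $z\ne b_{kj}$.
- For $T$: the level of $z$ is at most that of $z'$, and in addition $z$ is early or $z'$ is late.

Level $0$ is isomorphic to $\mathfrak G$. We write $z^\circ$ for the copy on level $0$ of the same node as $z$.

Finally, $\mathfrak B$ has domain $\mathrm{dom}(\mathfrak U)\times\mathbb Z_m$, and $(z,p)$ inherits the unary symbols of $z$. An edge $(z,z')$ within level $0$ yields all edges $((z,p),(z',p'))$. Every other edge yields the edges $((z,p),(z',p+1))$.

**Lemma 6.** *$\mathfrak B$ expands to a structure that counts and satisfies $\Phi_1\wedge\Psi$, in which $Y$ holds exactly at the roots on level $0$ and $\mathit{In}$ holds at all other roots.*

*Proof.* Interpret $Y,N_\gamma,G$ on level $0$ as suggested by $\mathfrak G$, and as false elsewhere. This satisfies $\Phi_1$.

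We interpret the symbols of (1)–(6) on $\mathfrak U$ and lift them to $\mathfrak B$. Consider a copy on level $i$ of a tree node whose subtree has leaves $\ell_f,\dots,\ell_g$. It satisfies $\mathit{In}$ iff $f\le i$, and $\mathit{Out}$ iff $g<i$. If the node is inner, the copy satisfies $\mathit{Mid}$ iff all leaves of the left subtree have index less than $i$. Among the copies of $u_{kj},v_{kj}$, the starred and late ones satisfy $\mathit{Go}$, and the late ones satisfy $\mathit{Back}$.

Then (1) and (2) hold within each level. They also hold for the edges into $b_{kj}$, which satisfies $\mathit{In}$ but not $\mathit{Out}$. The copies of $\ell_k$ in $\mathit{In}$ are the late ones, whose successors are late, and the $b_{kj}$, whose $E_j$-successors are starred. This gives (3). Formulas (4) and (5) follow from the definition of the edges. The root satisfies $\mathit{Out}$ only on level $K+1$, which gives (6).

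Let $\mathit{On}$ hold on all positive levels, and let $\mathit{Next}$ consist of the $S$-, $L$-, and $R$-edges starting there. Let $\mathrm{val}(z,p)=p$, which determines $\mathit{Zero}$. Represent $p$ by a number in $\{1,\dots,m\}$. Let $W_\gamma$ hold at $(z,p)$ iff $z$ copies a tree node of some depth $t\ge p$ and $\gamma_{t-p}=\gamma$. Then (7)–(10) hold by construction, and (11) holds by admissibility. ∎

We next show that the levels up to $i$ look alike, except at $b_{i1}$ and $b_{i2}$. The lemma also holds with the indices $1$ and $2$ exchanged.

**Lemma 7.** *Let $1\le i\le K$, and let $H$ contain all copies of level at most $i$ except $b_{i1}$. Let $c,c'$ be joined by an edge of $\mathfrak G$, in either direction.*

*(a) A copy $y\notin H$ of $c'$ is joined to all or to none of the copies of $c$ in $H$.*

*(b) A copy $z\in H$ of $c$ is joined to some copy of $c'$ in $H$, unless $z=b_{i2}$ and the edge is an $E_2$-edge.*

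*Proof.* *Edges $S,L,R$.* For (a), if $y$ is some $b_{kj}$, then $k\ge i$ and $y$ is joined to all copies of its parent in $H$. Any other $y$ has no neighbor in $H$. For (b), take a copy in $H$ on the level of $z$.

*Edges $E_j$ at $\ell_k$.* For (a), a late $y$ has no neighbor in $H$. If $y$ is not late, then $k\ge i$, so all copies of $c$ in $H$ are early. There are three cases.

- A starred $y$ is joined to all of them.
- An early copy $y$ of $\ell_k$ is joined to none if $y=b_{kj}$, and otherwise to all.
- If $y$ is an early copy of $u_{kj}$ or $v_{kj}$, then $k>i$. So $b_{kj}\notin H$, and $y$ is joined to all.

For (b), a late $z$ has a suitable neighbor on its own level. Any other $z\ne b_{kj}$ has one on level $0$. If $z=b_{kj}$ and $k<i$, the starred copies lie in $H$. What remains is the stated exception.

*Edges $T$.* For (a), $y$ has level greater than $i$, so it has no successor in $H$. Suppose the edge leads from $c$ to $c'$. A late $y$ is joined to all copies of $c$ in $H$. If $y$ is not late, then $c'$ belongs to a leaf of index at least $i$, and hence so does $c$. All copies of $c$ in $H$ are then early, and again $y$ is joined to all of them.

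For (b), take the predecessor on level $0$, or the unstarred successor on the level of $z$. The latter is late whenever $z$ is not early. ∎

**Lemma 8.** *An FO²($\tau$)-formula that distinguishes in $\mathfrak B$ a root on level $0$ from a root on level $1$ has rank at least $K$ and at least $2^K$ occurrences of atoms.*

*Proof.* Shifting $p$ is an automorphism of the $\tau$-structure $\mathfrak B$. So the truth of a formula $\alpha(x)$ at $(z,p)$ depends only on $z$, and we write $\alpha(z)$.

Call $\alpha$ *$i$-blind* if $\alpha(z)\leftrightarrow\alpha(z^\circ)$ for all $z$ of level at most $i$. Call it *almost $i$-blind* if this holds with at most one exception, which is $b_{i1}$ or $b_{i2}$. An almost $i$-blind formula is $(i-1)$-blind. Atoms in one variable and sentences are $K$-blind.

**One quantifier.** Let $\alpha(x)=\exists y\,\chi$. Then $\chi$ is a Boolean combination of atoms containing both variables and of *constituents*, which are atoms in one variable or quantified formulas. Each constituent has at most one free variable. We call it an $x$- or $y$-constituent accordingly, and count sentences as $x$-constituents.

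Take $H$ from Lemma 7. Let $\approx$ identify the copies in $H$ of the same node, and nothing else. Suppose all constituents are $\approx$-invariant. Then $\alpha(z)$ depends only on the *view* of $z$: the set of pairs consisting of a relationship (equality, an edge with its direction, or no connection) and a $\approx$-class reached by it from $(z,p)$.

Every class has a member of positive level. Since $m\ge2$, every class is therefore reached by "no connection". By Lemma 7, each $z\in H\setminus\{b_{i2}\}$ has the same view as $z^\circ$. Hence
$$\alpha(z)\leftrightarrow\alpha(z^\circ)\quad\text{for all }z\notin\{b_{i1},b_{i2}\}\text{ of level at most }i.\qquad(*)$$
Let $g=b_{i1}^\circ=b_{i2}^\circ$. The view of $b_{i2}$ is that of $g$, minus the $E_2$-edges to the classes of $u_{i2}^\circ$ and $v_{i2}^\circ$, the copies of $u_{i2}$ and $v_{i2}$ on level $0$.

**Rank.** By $(*)$ and induction, a formula of rank $\rho<K$ is $(K-\rho)$-blind. This proves the first claim.

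**Size.** Let $|\alpha|$ count occurrences of atoms, and put $s_i=2^{K-i}$. We prove by induction on $\alpha$, for all $1\le i\le K$ at once:
$$|\alpha|<2s_i\quad\text{implies that }\alpha\text{ is almost }i\text{-blind.}$$
The case $i=1$ gives the lemma.

Call a proper subformula *small* if it has fewer than $s_i$ atoms. If one exists, then $i<K$. A small subformula in one free variable is then almost $(i+1)$-blind by induction, and hence $i$-blind. Among disjoint subformula occurrences in $\alpha$, at most one is not small. This settles the Boolean cases.

Let $\alpha=\exists y\,\chi$. At most one constituent is not small, and that one is almost $i$-blind. By symmetry, assume that its exception, if any, is $b_{i1}$. Then all constituents are $\approx$-invariant, and $(*)$ holds. It remains to show that $\alpha$ has the same value at $g$ as at one of $b_{i1},b_{i2}$.

Suppose the values at $g$ and $b_{i2}$ differ. By comparing views, $\alpha(g)$ is true, $\alpha(b_{i2})$ is false, and $g$ has an $E_2$-successor $y\in\{u_{i2}^\circ,v_{i2}^\circ\}$ as a witness.

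The starred copy of $y$ lies on level $i+1$ and is an $E_2$-successor of $b_{i2}$. If all $y$-constituents were small, they would not distinguish it from $y$, and it would witness $\alpha(b_{i2})$. So some $y$-constituent is not small. All $x$-constituents are then small and agree at $g$ and $b_{i1}$. Since $y$ is also an $E_2$-successor of $b_{i1}$, we get $\alpha(b_{i1})$. ∎

To apply this to GF, and to prepare the general case, let $e\in\{1,2\}$. The structure $\mathfrak B^{(e)}$ replaces each element $z$ of $\mathfrak B$ by its own tuple $z^\sharp=((z,1),\dots,(z,e))$. It multiplies all arities by $e$. Its atoms are obtained from those of $\mathfrak B$ by replacing each $z$ by $z^\sharp$. The next lemma is proved in the appendix.

**Lemma 9.** *For every GF-formula $\theta(x_1,\dots,x_e)$ over the symbols of $\tau$, with arities multiplied by $e$, there is an FO²($\tau$)-formula $\theta'(x)$ with no greater rank and no more atoms such that $\mathfrak B^{(e)}\models\theta(z^\sharp)$ iff $\mathfrak B\models\theta'(z)$, for all $z$.*

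By Lemma 6, every separator of $\varphi_1,\varphi_2$ distinguishes the roots on levels $0$ and $1$. So does every explicit definition of $Yx$ under $\Phi$. For $m=2^n$ and $e=1$, Lemmas 8 and 9 give rank and DAG size at least $\exp_3(n)$, and size at least $\exp_4(n)$.

#### 2) General Case

Let $m=\exp_2(n)$. In $\varphi_1,\varphi_2,\Phi$, apart from $\mathit{Count}$, replace each variable by a pair of variables and double all arities. All guards involved are relational atoms, so the result is guarded. A structure for the doubled signature induces a structure for the original signature on its pairs of elements. It satisfies a doubled formula iff the induced structure satisfies the original one.

Replace $\mathit{Count}$ by the GF-sentence of polynomial size given in the appendix. It forces the induced structure to count modulo $m$. It is also satisfied by an expansion of the doubled model from Lemma 6.

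A guarded bisimulation between doubled structures yields a simulation between the induced structures: relate two pairs if some member of the bisimulation maps one to the other. By Lemmas 1 and 5, a separator exists, and hence so does an explicit definition. Lemmas 6, 8, and 9, now with $e=2$, give rank and DAG size at least $\exp_4(n)$, and size at least $\exp_5(n)$. This completes the proof of Theorem 1(i).

## VI. The Size of FO²-Separators

We prove Theorem 1(ii).

### A. Upper Bound

In FO², any two elements constrain each other. We therefore define histories relative to a pair of models and remove this dependence at the end.

Let $\varphi_1,\varphi_2$ have total size $n$. We may regard both $x$ and $y$ as free, since a superfluous free variable of a separator can be quantified away. A *model of side $i$* is a countable structure $\mathfrak A_i$ with distinguished elements $a_{i1},a_{i2}$ that satisfy $\varphi_i$.

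Let $\mathrm{cl}$ be the set of subformulas of $\varphi_1,\varphi_2$, closed under exchanging $x,y$ and, for atoms, under replacing $y$ by $x$.

- The *1-type* of an element records its side, which distinguished elements it equals, and the formulas of $\mathrm{cl}$ with at most $x$ free that it satisfies.
- The *2-type* $\mathrm{tp}(a,b)$ of distinct elements of one structure consists of their 1-types and the atoms of $\mathrm{cl}$ true of $(a,b)$.
- Their *link* consists of those of these atoms that are over $\tau$ and contain both variables. We write $l^-$ for the converse of a link $l$.

There are $2^{O(n)}$ possible 1-types and 2-types. For sets $X,Y$, let $\mathrm{tp}(X,Y)$ and $\mathrm{lk}(X,Y)$ be the sets of 2-types and links realized in $X\times Y$. Below, *type* means 1-type.

**Histories.** The parameters $r$ and $K$ are fixed below. Take disjoint models $\mathfrak A_1,\mathfrak A_2$ of the two sides, and let $U$ be the union of their domains. Let $m_0(a)$ be the set of all types. The *$k$-history* of $a$ is $(m_0(a),\dots,m_k(a))$.

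Suppose the $j$-histories for $j\le k$ have been defined by FO²($\tau$)-formulas. A *$k$-formula* is an FO²($\tau$)-formula $\chi(x)$ of size at most $r$ when these definitions count as single symbols. A *$k$-test* is the conjunction of a $k$-formula and the definition of a $k$-history.

The *$k$th message* of $\mathfrak A_i$ lists all $(t,\chi)$ such that the $k$-test $\chi$ holds at an element of $\mathfrak A_i$ of type $t$. Let $m_{k+1}(a)$ contain those $t\in m_k(a)$ such that, for every $k$-test $\chi$ true at $a$, one of the two messages lists $(t,\chi)$. The $(k+1)$-histories are then defined by Boolean combinations of $k$-tests. These definitions depend on the models only through the messages.

Let $[a]_k$ be the set of elements of $U$ with the same $k$-history as $a$. By construction:

- **(F1)** The type of every element of $[a]_k$ is in $m_k(a)$.
- **(F2)** If $t\in m_{k+1}(a)$, then every $k$-formula true at $a$ is true at some element of $[a]_k$ of type $t$.

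The *mosaic* $\mu_k(a)$ consists of $m_k(a)$ and the set of types realized at least twice in $[a]_k$. The latter types are its *pawns*, and the other types in $m_k(a)$ are its *kings*. A mosaic is *royal* if it has a king, and *plain* otherwise.

The *pattern* of $(a,b)\in U^2$ at $k$ consists of
$$\mu_k(a),\quad\mu_k(b),\quad\mathrm{tp}(\{a\},\{b\}),\quad\mathrm{tp}(\{a\},[b]_k),\quad\mathrm{tp}([a]_k,[b]_k),$$
and the truth value of $[a]_k=[b]_k$. It is a vector of $c=2^{O(n)}$ bits that decreases with $k$. Put
$$Z=2^c,\qquad q=c(2Z+4)^2+2,\qquad K=q^{2Z+4}.$$
We take $r=Z\cdot2^{O(n)}$, large enough for the formulas used in the next proof.

The *profile* of $\mathfrak A_i$ consists of the $K$-histories of $a_{i1},a_{i2}$, together with their link or the fact that they are equal.

**Lemma 10.** *If $\mathfrak A_1$ and $\mathfrak A_2$ have the same profile, then $\varphi_1,\varphi_2$ are jointly consistent.*

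*Proof.* **Choosing representatives.** For an interval $I\subseteq[1,K]$, let $\mathcal P(I)$ contain the patterns that some pair has throughout $I$. This set can only grow when $I$ shrinks.

By Lemma 2, there is an interval of length $q^{2Z+3}$ on which all pairs of distinguished elements have constant patterns. As long as passing to a subinterval shorter by a factor $q^2$ enlarges $\mathcal P$, do so. After at most $Z$ steps we obtain an interval $I$ with $|I|\ge q^3$ and
$$\mathcal P(J)=\mathcal P(I)\quad\text{for all intervals }J\subseteq I\text{ of length }|I|/q^2.\qquad(\dagger)$$

Let $D$ contain the distinguished elements and, for each pattern in $\mathcal P(I)$, the elements of one pair that has it throughout $I$. Then $|D|\le2Z+4$. By Lemma 2, all pairs from $D$ have constant patterns on some $[p,p']\subseteq I$ of length $|I|/q$.

For $d\in D$, let $\mu(d)$ be its mosaic on this interval and let $[d]=[d]_p$. We call $d$ royal or plain according to $\mu(d)$. Elements of $[d]$ are called kings or pawns according to their types. By (F2):

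**(F3)** A $(p'-1)$-formula true somewhere in $[d]_{p'}$ is true in $[d]$ at an element of each type of $\mu(d)$. In particular, it is true at every king of $[d]$.

Define
$$X_d=\{a\in[d]_{p'-1}:\ \mathrm{lk}(\{a\},[e])=\mathrm{lk}(\{d\},[e])\text{ for all royal }e\in D\}.$$
This set contains $d$ and is defined by a $(p'-1)$-formula. By (F1) and (F3), it realizes exactly the types of $\mu(d)$ and contains all kings of $[d]$. For royal $e\in D$ we also have:

**(F4)** $[e]_{p'}\subseteq X_e$.

**(F5)** For $l\in\mathrm{lk}(\{d\},[e])$ and each type $t$ of $\mu(e)$, some element of $[e]$ of type $t$ has link $l^-$ to an element of $X_d$.

If (F4) failed, (F3) would place a king outside $X_e$. For (F5), the pattern of $(d,e)$ is constant, so $d$ has link $l$ to some element of $[e]_{p'}$. Apply (F3) to the formula saying that there is an $l^-$-link into $X_d$.

**Link sets.** For $d,e\in D$ put
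$$L(d,e)=\begin{cases}\mathrm{lk}(\{d\},[e])&\text{if }e\text{ is royal},\\ \mathrm{lk}(\{e\},[d])^-&\text{if }d\text{ is royal},\\ \mathrm{lk}([d],[e])&\text{if both are plain.}\end{cases}$$
If both are royal, the first two values agree. Indeed, (F5) applied to a king of $[e]$, which lies in $X_e$, gives one inclusion, and the other is symmetric. Thus $L(e,d)=L(d,e)^-$. For $a\in X_d$ and $l\in L(d,e)$ we have:

- **(L1)** If $e$ is royal or $d$ is plain, then $\mathrm{lk}(\{a\},[e])\subseteq L(d,e)$. In all cases, $\mathrm{lk}(X_d,X_e)\subseteq L(d,e)$.
- **(L2)** If $a$ is a king, then it has link $l$ to an element of $X_e$.
- **(L3)** If $a$ is a pawn, then it has link $l$ to a king of $[e]$, or some element of its type has link $l$ to a pawn of $[e]$.

The first part of (L1) holds by definition, and the second follows by exchanging $d,e$ if necessary. Claim (L2) is (F5) with $d,e$ exchanged. For (L3), use the definition of $X_d$ if $e$ is royal, and (F5) if only $d$ is royal. If both are plain, constancy of the pattern gives $l\in\mathrm{lk}([d]_{p'},[e]_{p'})$, and (F3) applies.

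**Joining two blocks.** A *block* with mosaic $\mu(d)$ is a set of fresh typed elements: one for each king type and countably infinitely many for each pawn type. An *origin map* $(d,o)$ for a block $B$ consists of an element $d\in D$ with the mosaic of $B$ and a type-preserving surjection $o:B\to X_d$. Such maps exist, and one value of the right type may be prescribed.

Let $B,B'$ have origin maps $(d,o),(e,o')$. These maps are *compatible* in two cases:

- $B=B'$ and the maps are equal;
- $B\ne B'$, and either $[d]\ne[e]$ or $d$ is plain.

Given compatible maps, we assign a 2-type to each pair of distinct $x\in B$, $y\in B'$ of the same side, and its converse to the reversed pair.

If $x$ or $y$ is a king, then $o(x)\neq o'(y)$, and we use $\mathrm{tp}(o(x),o'(y))$.

For two pawns, a 2-type is *allowed* if it is realized in $U$, has their types, and has its link in $L(d,e)$. At least one is allowed. To see this, assume by symmetry that $e$ is royal or $d$ is plain. Choose an element of $[e]\setminus\{o(x)\}$ with the type of $y$ and apply (L1).

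We arrange that each pawn of either block receives every 2-type allowed for it with some pawn of the other block. To do so, enumerate these countably many requirements and meet each with a pair not used before. The remaining pairs receive any allowed 2-type. The result has two properties, which also hold with the blocks exchanged.

**(B1)** Each $x\in B$ has exactly the links $L(d,e)$ to $B'$.

**(B2)** Let $x\in B$, and let $b\ne o(x)$ be on the same side. Suppose $b\in X_e$, or $e$ is royal and $b\in[e]$. Then $x$ has 2-type $\mathrm{tp}(o(x),b)$ with some element of $B'$.

Property (B1) follows from (L1)–(L3) and surjectivity. For (B2), if $b$ is a king, the 2-type was copied. If both are pawns, it is allowed by (L1). If $x$ is a king and $b\in X_e$, use surjectivity. Finally, let $x$ be a king, $e$ royal, and $b\in[e]$. The 2-type also occurs in $[d]_{p'}\times[e]_{p'}$. Its first element there must be $o(x)$, and its second is in $X_e$ by (F4). So the previous case applies.

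**The new models.** Call the mosaic $\mu(d)$ *rare* if it is royal and $[e]=[d]$ for all $e\in D$ with this mosaic. Take one block for each rare mosaic, generated by some element of $D$ with that mosaic. For each $d\in D$ whose mosaic is not rare, take countably infinitely many blocks generated by $d$. Give each block a *principal* origin map for its generator, and enumerate all blocks.

A *request* is a triple $(x,a^*,b^*)$ such that:

- $a^*,b^*\in D$ are distinct and on the same side;
- $x$ has the type of $a^*$ and lies in a block $B$ with mosaic $\mu(a^*)$;
- $\mu(b^*)$ is not rare, and either $[a^*]\ne[b^*]$ or $a^*$ is plain.

Assign to each request its own block $B'$, generated by $b^*$ and later than $B$ in the enumeration. Join $B$ and $B'$ using an origin map $(a^*,o)$ for $B$ with $o(x)=a^*$, and the principal map of $B'$. By (B2), $x$ receives the 2-type $\mathrm{tp}(a^*,b^*)$.

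Join every other pair of blocks, and each block with itself, using the principal maps if these are compatible. If they are not, the two blocks have the same royal mosaic, and it is not rare. In that case use origin maps for some $d,e\in D$ with this mosaic and $[d]\ne[e]$. Note that *a block always uses its principal map when joined to itself or to a block with rare mosaic*.

Let $\mathfrak B_i$ consist of the elements of side $i$ in all blocks. The assigned types and 2-types interpret the atoms of $\mathrm{cl}$. All other relational atoms are false.

**Witnesses.** Let $x$ lie in a block $B$ with principal map $(d,o)$. Let $a=o(x)$, and let $b\ne a$ be on the same side. We claim that $x$ has 2-type $\mathrm{tp}(a,b)$ with some element.

By Lemma 2, choose $J\subseteq[p,p'-1]$ of length $|I|/q^2$ on which $(a,b)$ and all $(b,e)$ with $e\in D$ have constant patterns. On $J$ the mosaic of $a$ is $\mu(d)$. By $(\dagger)$, the pattern of $(a,b)$ on $J$ is that of some pair $(a^*,b^*)$ from $D$. There are three cases.

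1. The mosaic $\mu(b^*)$ is rare. Let $(e,o')$ be the map used by its block when joined to $B$. If $b\notin[e]$, then $(\dagger)$, applied to $(b,e)$, yields two elements of $D$ with this mosaic and different classes. This contradicts rarity. So $b\in[e]$, and (B2) applies.
2. The element $d$ is royal and $[a^*]=[b^*]$. Then $b\in[d]$, and (B2) applies to the join of $B$ with itself.
3. Otherwise $(x,a^*,b^*)$ is a request, and $\mathrm{tp}(a^*,b^*)=\mathrm{tp}(a,b)$.

It follows by induction on formulas that each element satisfies exactly those formulas of $\mathrm{cl}$ with at most $x$ free that its type contains. For $\exists y\,\chi$, the value of $\chi$ at a pair is determined by its 2-type, or by the 1-type if the two elements coincide. The claim supplies all required witnesses. There are no unwanted ones, since every assigned 2-type is realized in $U$.

**The bisimulation.** Relate elements of $\mathfrak B_1$ and $\mathfrak B_2$ that lie in the same block. By (F2) they agree on all $\tau$-atoms in one variable. Property (B1) gives the back and forth conditions.

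The type of $a_{ij}$ is realized only once in $U$. Since the profiles agree, $a_{1j}$ and $a_{2j}$ have the same mosaic. It is rare, because $a_{1j}\in[d]$ for every $d\in D$ with this mosaic. Their types are thus carried by kings $x_{1j},x_{2j}$ of one block, and every origin map sends $x_{ij}$ to $a_{ij}$. Hence $\mathfrak B_i\models\varphi_i(x_{i1},x_{i2})$. The two pairs have the same link or both consist of equal elements, so they are bisimilar. ∎

**Assembling the separator.** Assume that a separator exists. A *transcript* $\rho$ is a sequence of at most $K$ pairs of possible messages. Each initial segment determines the tests for the next round, whether or not it comes from actual models. Let $\mathcal A_i(\rho)$ be the class of models of side $i$ that send the side-$i$ messages of $\rho$ for these tests.

We define $\theta_\rho$, true in $\mathcal A_1(\rho)$ and false in $\mathcal A_2(\rho)$. If $\rho$ has length $K$, take the disjunction of the descriptions of all profiles occurring in $\mathcal A_1(\rho)$. This is correct by Lemmas 1 and 10. Otherwise put
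$$\theta_\rho=\bigvee_{\alpha}\bigwedge_{\beta}\theta_{\rho\cdot(\alpha,\beta)},$$
where $\alpha$ and $\beta$ range over the possible next messages of sides 1 and 2. A model in $\mathcal A_1(\rho)$ satisfies the disjunct for its own message. A model in $\mathcal A_2(\rho)$ falsifies, in every disjunct, the conjunct for its own message. By the Löwenheim–Skolem theorem, the empty transcript gives a separator.

Its rank is at most $Kr$, which is 3-exponential. Since histories decrease, there are at most $(K+2)^{2^{O(n)}}$ of them. Hence some $S=2^{Z^{O(1)}}$ bounds the number of tests along a transcript, the number of bits in a transcript, and the DAG size of $\theta_\rho$ for $\rho$ of length $K$. The separator thus has size $2^{S^{O(1)}}$, which is 4-exponential.

Whether a profile occurs in $\mathcal A_1(\rho)$ is an FO² satisfiability question. It has size $S^{O(1)}$ once the tests and histories are named by fresh unary symbols. So the construction runs in space $2^{S^{O(1)}}$.

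### B. Lower Bound

We reuse Section V-B with $m=2^n$. Only $\mathit{tri}$ and $\mathit{leaf}$ lie outside FO². To obtain cycles at all leaves, we demand an edge between all suitably marked elements and leave its direction open. With fresh unary symbols $U_j,V_j$ for $j=0,1,2$, put
$$\begin{aligned}
\mathit{tri}(x)&=\exists y\,(Sxy\wedge U_0y)\wedge\exists y\,(Syx\wedge V_0y),\\
\mathit{leaf}(x)&=\textstyle\bigwedge_{j=1,2}\big(\exists y\,(E_jxy\wedge U_jy)\wedge\exists y\,(E_jxy\wedge V_jy)\big).
\end{aligned}$$
Add to $\Phi_1$ the sentences
$$\forall xy\,(U_0x\wedge V_0y\to Sxy),\qquad\forall xy\,(U_jx\wedge V_jy\to Txy\vee Tyx)\quad(j=1,2).$$

An element satisfying $\mathit{tri}$ still lies on an $S$-triangle. An element satisfying $\mathit{leaf}$ still has, for each $j$, a $T$-edge among its $E_j$-successors. So Lemma 5 remains true, and separators and explicit definitions exist.

In $\mathfrak B$, interpret the new symbols on level $0$ only. Let $U_0,V_0$ mark the second and third node of the triangle. Let $U_j,V_j$ mark the nodes $u_{kj}$ and $v_{kj}$, respectively. The new sentences hold, since every $u_{kj}$ is joined to every $v_{k'j}$ in $\mathfrak G$ and edges on level $0$ are lifted to all pairs. So Lemma 6 remains true as well.

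Lemma 8 now gives rank at least $\exp_3(n)$ and size at least $\exp_4(n)$. This completes the proof of Theorem 1(ii).

## VII. Conclusion

We have determined the exponential height of the size and rank of interpolants and explicit definitions in GF and FO². For GF we have also determined their DAG size and the time needed to compute them.

For FO², the DAG size remains open. It is at least 3-exponential by the rank bound, and at most 4-exponential. Our separator is a Boolean combination of formulas of 3-exponential DAG size, so the gap comes entirely from the case distinction over transcripts. It is also open whether the 4-exponential space bound can be improved to a 4-exponential time bound.

## Appendix: Proofs for Section V

**Proof of Lemma 9.** Let $\eta$ be a subformula of $\theta$, and let $f$ map its free variables to $\{x,y\}\times\{1,\dots,e\}$. Any assignment of distinct elements of $\mathfrak B$ to $x,y$ induces through $f$ an assignment in $\mathfrak B^{(e)}$. We define $\eta^f$ so that it has the same truth value as $\eta$ under all such assignments. Its free variables will be among those used by $f$. Truth constants count as atoms.

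An atom becomes an atom or a truth constant, and the translation commutes with Boolean connectives. A quantified sentence is replaced by its truth value.

Now let $\eta=\exists\bar v(\alpha\wedge\eta_1)$ have a free variable. If $\alpha$ is an equality, it determines the value of the bound variable. Extend $f$ accordingly to $f'$ and take $\eta_1^{f'}$.

Otherwise the arguments of $\alpha$ form one or two groups of $e$ variables. If $\alpha$ is true, each group denotes some $z^\sharp$.

- Suppose each group contains a free variable. Then at most one extension $f'$ of $f$ sends each group to $x^\sharp$ or $y^\sharp$. Take $\alpha^{f'}\wedge\eta_1^{f'}$.
- Suppose one of two groups contains no free variable. Since $\mathfrak B$ has no loops, the groups must denote different elements. At most one extension $f'$ sends one group to $x^\sharp$ and the other to $y^\sharp$. Take $\alpha^{f'}\wedge\eta_1^{f'}$ and existentially quantify the variable of the group without free variables.

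If the required extension does not exist, take $\bot$. No step increases the rank or the number of atoms. Finally, let $\theta'=\theta^f$ with $f(x_i)=(x,i)$. ∎

**The counter on pairs.** This is the construction of [6], [10], adapted to count modulo $m=\exp_2(n)$. Let $\mathit{Val}$ be $n$-ary. For $a\ne a'$, read a tuple in $\{a,a'\}^n$ as a binary number below $2^n$, with $a$ as $0$. Bit $i$ of $\mathrm{val}(a,a')$ is the truth value of $\mathit{Val}$ at the tuple encoding $i$.

Take a symbol $F$ of arity $3n+4$, and abbreviate $F(xx'yy'\bar u\bar v\bar u')$ by $F[\bar u,\bar v,\bar u']$. Use the universal closures of the following guarded formulas.

1. $\mathit{Next}(xx'yy')$ implies $x\ne x'$, $y\ne y'$, and $F[x^n,y^n,x^n]$.
2. $F[\bar u,\bar v,\bar u']$ implies, for each $i$, that $(u_i,v_i)\in\{(x,y),(x',y')\}$ and $u'_i\in\{x,x'\}$. It also implies that $F$ holds after replacing $(u_i,v_i)$ by $(x',y')$, and after replacing $u'_i$ by $x'$.
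3. $F[\bar u,\bar v,\bar u']$ implies
$$(\mathit{Val}\,\bar u\leftrightarrow\neg \mathit{Val}\,\bar v)\leftrightarrow\forall\bar u''\big(F[\bar u,\bar v,\bar u'']\to(\bar u''<\bar u\to \mathit{Val}\,\bar u'')\big),$$
where $<$ is the quantifier-free comparison of binary numbers.
4. $\mathit{Next}(xx'yy')$ implies that $\mathit{Zero}(xx')$ is equivalent to $\forall\bar u\bar v\bar u'(F[\bar u,\bar v,\bar u']\to\neg \mathit{Val}\,\bar u)$, and likewise for $\mathit{Zero}(yy')$ with $\mathit{Val}\,\bar v$.

On a $\mathit{Next}$-edge, formulas 1 and 2 make $F$ true exactly when $\bar u,\bar v$ encode the same position and $\bar u'$ encodes any position. Formula 3 says that a bit flips iff all lower bits are $1$. Formula 4 ties $\mathit{Zero}$ to the value $0$. Pairs that lie on no $\mathit{Next}$-edge can be given any value consistent with $\mathit{Zero}$. So the induced structure counts.

Conversely, the pairs $z^\sharp$ in $\mathfrak B^{(2)}$ are disjoint and have two distinct entries. Hence $\mathit{Val}$ can encode the values from Lemma 6. Interpreting $F$ as just described on the $\mathit{Next}$-edges, and as false elsewhere, satisfies formulas 1–4.
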